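# Approximating Correlated Equilibria in General Sum Stochastic Games with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-interested agents who want to coordinate need to know which outcomes they can sustain in equilibrium. We give a deterministic algorithm which approximates every subgame-perfect correlated equilibrium value of a $P$-player discounted stochastic game, to within $\varepsilon$, by the value of a subgame-perfect $\varepsilon$-equilibrium. For fixed $P$ and discount factor, its running time is $\varepsilon^{-P/2-2}$ times a polynomial in the size of the game and $\log(1/\varepsilon)$. The exponent $P/2$ is optimal up to an additive constant. This holds unconditionally for the size of the policy, and under the Strong Exponential Time Hypothesis for the time needed to estimate the best value.

We build on the set-valued dynamic program of Murray and Gordon [1], which was shown to converge but not at any particular rate. The best previous guarantee, due to Gan and Majumdar [2], is a running time polynomial in $\varepsilon^{-P}$. We also show that the worst-case number of backups which the exact method of [1] needs to reach $\varepsilon$-equilibrium values is $\varepsilon^{-P/2\pm O(1)}$, on games of size polynomial in $1/\varepsilon$.

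**Keywords:** Multi-agent planning, subgame perfect correlated equilibrium, stochastic games, fine-grained complexity.

## 1 INTRODUCTION

We consider a moderator who privately recommends actions to the $P$ players of a general sum stochastic game. The players obey only if it pays to do so, so the moderator must support each recommendation with promises and threats about later play. In a *subgame-perfect correlated equilibrium*, these promises and threats are equilibria themselves. Our task is to find the value vectors of such equilibria, together with policies that deliver them.

Murray and Gordon [1] proved that these vectors form the limit of a sequence of set-valued backups, in the tradition of Abreu, Pearce and Stacchetti [3]. They left the rate of convergence open, and their tractable approximation can lose equilibria. Polytope approximations were developed further in [4, 5]. Gan and Majumdar [2] gave an algorithm with a complete analysis. It finds a policy within $\varepsilon$ of the best exact equilibrium, violating incentives by at most $\delta$, in time polynomial in $(\varepsilon\delta(1-\gamma))^{-P}$, where $\gamma$ is the discount factor. They also showed that the problem is NP-hard to approximate if no violation is allowed. Time polynomial in $\log(1/\varepsilon)$ is known for the special case of two-player, finite-horizon, turn-based games [6].

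We obtain the guarantee of [2] in time proportional to $(\varepsilon(1-\gamma))^{-P/2-2}$, up to logarithmic factors (Theorem 1). We then show that the coefficient $1/2$ cannot be lowered (Theorem 3).

It is classical that about $K=\varepsilon^{-P/2}$ nearest-point queries describe a convex set to accuracy $\varepsilon$ [7, 8], and that a *fixed* convex set admits fast approximate membership tests in that much space [9]. But our sets shrink, and Theorem 3 shows that they may keep shrinking for about $K$ backups. Recomputing $K$ points per backup would cost $K^2$. Our algorithm instead carries out the whole computation for little more than the price of one backup. Each stored point keeps a suspended ellipsoid method [10], so that it is seldom replaced. Each promise is checked against only a few stored points, which are chosen so that the choice seldom changes. For this choice we adapt the determinant-doubling rule of Awerbuch and Kleinberg [11].

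Our lower bounds store the memory of a machine in the values of players who are free to quit. This device, including the use of players who alternate in checking the machine, appears in the work of Ummels and Wojtczak on Nash equilibria [12]. We combine it with a quadratic scoring rule [13], which makes it robust to correlation and to small incentive errors.

## 2 STOCHASTIC GAMES

A game has a finite set $S$ of states, a start state $s_{\rm start}$, and a finite set $A=A_1\times\dots\times A_P$ of joint actions. It has transition probabilities $\Pr(s'\mid s,a)$, reward vectors $R(s,a)\in\mathbb R^P$, and a discount factor $\gamma\in[0,1)$. The data are rational and are given as tables of total bit length $N$. We scale rewards to lie in $[-(1-\gamma),1-\gamma]$, so all discounted values lie in the cube $C=[-1,1]^P$.

We write $a_{p:\alpha'}$ for $a$ with player $p$'s action changed to $\alpha'$. The notation $|\cdot|$ and $\operatorname{dist}$ is Euclidean, while "within" refers to the max norm. Running times are for a random-access machine.

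A *history* $h$ lists the past states, recommended joint actions and played joint actions, followed by the current state. Histories are public. A *policy* $\pi$ gives a distribution $\pi(\cdot\mid h)$ of the next recommendation, and each player sees only her own component before acting. Let $V^\pi(h)$ be the value vector at $h$ under obedient play. Let $Q^\pi(h,a,b)$ be the value vector if $a$ is recommended, $b$ is played, and everyone obeys afterwards.

We represent policies by *controllers*. A controller has a set of *nodes*, each attached to a state. A node specifies a distribution of the recommendation $a$. For each triple $(a,b,s')$ it also specifies a lottery over the nodes at $s'$, from which the next node is drawn. Given an initial lottery, we let $\pi(\cdot\mid h)$ be the conditional law of the next recommendation given $h$. If $h$ records a recommendation of probability zero, the controller restarts at a fixed node of the next state.

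## 3 CORRELATED EQUILIBRIUM

As in [1], a policy is an *exact equilibrium* if, for all $h,p,\alpha,\alpha'$,

$$\sum_{a:\,a_p=\alpha}\pi(a\mid h)\,\big[Q_p^\pi(h,a,a_{p:\alpha'})-Q_p^\pi(h,a,a)\big]\le 0. \tag{1}$$

Let $\mathbf V^*(s)$ be the set of values of exact equilibria started at $s$. It is nonempty, because every finite discounted game has a stationary policy that is a Nash equilibrium from every state [14].

We use two relaxations of Eq. 1.

* A policy is an *$\varepsilon$-equilibrium* if, after every history and every recommendation of positive probability, no player can raise her conditional expected value by more than $\varepsilon$, even by deviating many times.
* A policy is a *weak $\varepsilon$-equilibrium* if the left side of Eq. 1 is at most $\varepsilon$ at every *on-path* history, meaning one that has positive probability under obedient play.

The first notion implies the second, and the notion in [2] lies between them. We prove upper bounds for the first and lower bounds for the second.

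Throughout, $0<\varepsilon\le1$, and the error we allow in one step is a small multiple of

$$\eta=1\big/\big\lceil 10/(\varepsilon(1-\gamma))\big\rceil .$$

## 4 VALUE BACKUPS

### 4.1 Plans

One step of a policy at state $s$ is described by numbers $\omega(a)$ and vectors $z_{a,b,s'}\in\mathbb R^P$, for $a,b\in A$ and $s'\in S$. Define the linear expressions

$$q(a,b)=\omega(a)R(s,b)+\gamma\sum_{s'}\Pr(s'\mid s,b)\,z_{a,b,s'},\qquad x=\sum_a q(a,a). \tag{2}$$

We call $(\omega,z)$ a *plan* with *value* $x$ if it satisfies the linear constraints

$$\omega\ge0,\qquad \sum_a\omega(a)=1,\qquad z_{a,b,s'}\in\omega(a)\,C, \tag{3}$$

$$\sum_{a:\,a_p=\alpha}\big[q_p(a,a_{p:\alpha'})-q_p(a,a)\big]\le0\qquad\forall p,\alpha,\alpha'. \tag{4}$$

When $\omega(a)>0$, the vector $z_{a,b,s'}/\omega(a)$ is a *promise for $s'$*. Promises with $b\neq a$ serve as punishments. All values and promises lie in $C$.

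The backup $T(\mathbf V)(s)$ is the set of values of plans at $s$ whose promises for each $s'$ lie in $\mathbf V(s')$. This is the operator of [1], with the punishments kept as variables.

An exact equilibrium $\pi$ at $s$ gives a plan by setting $\omega=\pi(\cdot\mid\langle s\rangle)$ and $z_{a,b,s'}=\omega(a)V^\pi(\langle s,a,b,s'\rangle)$. We call such plans *true*. Their values make up $\mathbf V^*(s)$, and their promises lie in $\mathbf V^*$.

### 4.2 Policy execution

Suppose that every state has at least one node, and that each node $e$ carries a plan with value $x_e$. A promise $v$ for $s'$ is *covered* if some finite lottery $\mu$ over nodes at $s'$ has $\sum_e\mu(e)x_e$ within $5\eta$ of $v$. When all promises are covered, we get a controller which repeats the following steps.

1. Recommend $a$, drawn from the distribution $\omega$ of the current node's plan.
2. Observe the played action $b$ and the next state $s'$.
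3. Draw the next node from the lottery that covers $z_{a,b,s'}/\omega(a)$.

Lemma 2 in Appendix A shows that this controller is an $\varepsilon$-equilibrium. So we need a small family of plans which cover one another's promises, and whose values span nearly all of $\mathbf V^*$.

## 5 KEEPING PROMISES

### 5.1 Nodes

Let $\Omega=[-2,2]^P$, and let $G$ be the grid in $\Omega$ with spacing $1/\lceil\sqrt{P/\eta}\rceil$. It has at most $(81P/\eta)^{P/2}$ points. We use one node $e=(s,y)$ for each $s\in S$ and $y\in G$. The job of this node is to find a value at $s$ that is close to $y$.

A node stores a *level* $\ell_e$, a halfspace $H_e$, and a plan with value $x_e$. Initially $\ell_e=0$ and $H_e=\mathbb R^P$. We maintain two invariants:

$$\mathbf V^*(s)\subseteq H_e,\quad\text{and}\quad |y-x|^2\ge\ell_e\ \text{ for all }x\in H_e\cap C, \tag{5}$$

$$|y-x_e|^2\le\ell_e+4\eta. \tag{6}$$

So no equilibrium value is much closer to $y$ than $x_e$ is.

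### 5.2 Replacing a plan

A halfspace $\{x: u\cdot x\le\beta\}$ that contains $\mathbf V^*(s')$ yields two kinds of linear inequality which every true plan satisfies. A *promise cut*, $u\cdot z_{a,b,s'}\le\beta\,\omega(a)$, applies to plans at any state. A *value cut*, $u\cdot x\le\beta$, applies to plans at $s'$.

Each node gets its plans from its own *search*, which is a run of the ellipsoid method. A search proposes a point $(\omega,z)$ and waits until it is given an inequality that the point violates. It stops only if the inequalities it has received are inconsistent (Lemma 3). The node treats its search as follows.

* If the proposal is not a plan, return a violated inequality from Eqs. 3–4.
* If the proposal is a plan that violates Eq. 6, return a *distance cut*. This is an inequality which the proposal violates but which holds for all plans with $|y-x|^2\le\ell_e+2\eta$.
* If the proposal is a plan that satisfies Eq. 6, adopt it. Suspend the search until a promise cut or value cut arrives that this plan violates.
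* If the search stops, raise $\ell_e$ by $\eta$, compute a new $H_e$ satisfying Eq. 5, and start a new search.

Lemma 4 constructs the distance cuts and the new halfspace. Because a search is resumed where it left off, a node adopts only polynomially many plans at each level, however often the other nodes change.

### 5.3 Watching a promise

Each promise $v$ of a current plan has a *watcher*. Suppose $v$ is a promise for $s'$. A *record* is a copy $(y,\ell,H)$ of the data held at some time by a node at $s'$. If $v\in H$, the record has a *slack* $t$ and a *vector* $w$:

$$t=|y-v|^2-\ell+5\eta,\qquad w=\frac{(1,y)}{t}\in\mathbb R^{P+1}. \tag{7}$$

By Eq. 5, $t\ge5\eta$. A long vector means that the record comes close to excluding $v$.

The watcher holds $P+1$ records $(y_i,\ell_i,H_i)$ with $v\in H_i$, whose vectors $w_0,\dots,w_P$ form a basis. It starts with the origin and the $P$ unit vectors as its points $y_i$, with $\ell_i=0$ and $H_i=\mathbb R^P$.

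The basis determines the set $J$ of nodes that the watcher *follows*. Consider all integer vectors $k$ with $\max_i|k_i|\le4(P+1)$ for which

$$\sum_i k_iw_i=\tau\,(1,y)\quad\text{with }\tau>0\text{ and }y\in\Omega. \tag{8}$$

For each of them, choose a grid cell containing $y$, and put into $J$ the nodes at $s'$ that sit at the cell's $2^P$ corners. The set $J$ is nonempty and has $P^{O(P)}$ elements, whatever the value of $\eta$.

The watcher is *quiet* if every $e'\in J$ passes three tests:

* **(W1)** $v\in H_{e'}$.
* **(W2)** In the basis $w_0,\dots,w_P$, the vector of the current record of $e'$ has all its coordinates in $(-2,2)$.
* **(W3)** $x_{e'}\in H_i$ for $i=0,\dots,P$.

Our central lemma (Lemma 5) says that a quiet watcher's promise is covered by the nodes it follows. Each failed test, on the other hand, lets us make progress. A failure of W1 or W3 supplies a cut. A failure of W2 lets us double the determinant of the basis, which can happen only $O(P\log(P/\eta))$ times.

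## 6 ALGORITHM

Figure 1 repairs failed tests until none remain.

```
Initialization
  for each node e = (s, y)
    set its level to 0 and its halfspace to all of R^P
    run its search until it adopts a plan (Sec. 5.2)
  create and queue a watcher for every promise of every plan

Repeat until the queue is empty
  take a watcher from the queue; let e be the node that made its promise
  if W1 fails for some e' in J
    Replace(e, promise cut from the halfspace of e')
  else if W2 fails for some e' in J, in coordinate i
    overwrite basis record i with the current record of e'
    recompute J and queue the watcher again
  else if W3 fails for some e' in J and basis record i
    Replace(e', value cut from the halfspace of record i)

Output
  for each watcher, find a covering lottery on J by linear programming

Replace(e, cut)
  give the cut to the search of e; continue until e adopts a new plan
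  discard the watchers of the old plan
  create and queue watchers for the new plan
  queue every watcher that follows e
```

Figure 1: Dynamic programming by local repairs.

**Theorem 1** *The algorithm of Fig. 1 halts in time*

$$P^{O(P)}\cdot\operatorname{poly}\big(N,\log(1/\varepsilon)\big)\cdot\big(\varepsilon(1-\gamma)\big)^{-P/2-2},$$

*where the polynomial does not depend on $P$. It returns a controller with at most $P^{O(P)}|S|(\varepsilon(1-\gamma))^{-P/2}$ nodes, and a vector $x_e$ for each node. For every state $s$:*

*(a) Started from any lottery $\mu$ over the nodes at $s$, the controller is an $\varepsilon$-equilibrium with value within $\varepsilon/2$ of $\sum_e\mu(e)x_e$.*

*(b) Every point of $\mathbf V^*(s)$ is within $\varepsilon/2$ of $\sum_e\mu(e)x_e$ for some such lottery.*

In particular, take any linear objective whose coefficients have total absolute value one, and start at the node at $s_{\rm start}$ with the best $x_e$. The result is an $\varepsilon$-equilibrium that scores at most $\varepsilon$ less than the best exact equilibrium. As in [2], it may score much more, since $\varepsilon$-equilibria need not be close to exact ones.

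The model of [2] counts among its $P$ players a principal who has no incentive constraints. To cover that model, drop Eqs. 1 and 4 for that player. The proof is unchanged.

### 6.1 Exact backups

The same grid gives a rate for the exact algorithm of [1]. Let $\mathbf V_0(s)=C$ for all $s$.

**Theorem 2** *For every $k\ge 1+9P|S||G|/\eta$, each point of $T^k(\mathbf V_0)(s)$ is within $\varepsilon$ of the value of an $\varepsilon$-equilibrium started at $s$. So $P^{O(P)}|S|(\varepsilon(1-\gamma))^{-P/2-1}$ backups suffice.*

## 7 HARD GAMES

We now describe games on which these bounds are nearly attained. Fix $P\ge5$ and $\gamma=1/2$, and put $r=P-3$. Constants in this section may depend on $P$.

Let $\Sigma=\{0,\dots,M-1\}$ with $M\geq 2$. A *program* is a directed graph whose vertices lie in layers $0,\dots,r$, with each edge leading from one layer to the next. Each edge has an input symbol and an output symbol in $\Sigma$. Edges leaving the same vertex have different inputs. Let $I\neq\emptyset$ be layer $0$.

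For words $\sigma,\tau\in\Sigma^r$ and $c\in I$, write $\sigma\to_c\tau$ if a path from $c$ to layer $r$ has input $\sigma$ and output $\tau$. A set $D\subseteq\Sigma^r$ is *closed* if for all $\sigma\in D$ and $c\in I$ there is $\tau\in D$ with $\sigma\to_c\tau$.

The game of a program has $r$ *keepers*, two *auditors* numbered 0 and 1, and a *clerk*. The clerk's actions are the symbols of $\Sigma$. Everyone else can stay or quit. For each parity $i\in\{0,1\}$ there is a *hub* state, a state for each vertex in layers $0,\dots,r-1$, and a state for each edge. There is also an absorbing *sink* with zero rewards. Play starts at hub 0.

Table 1 gives the rules, in which a symbol $\sigma$ has *code* $\hat\sigma=1+\sigma/M\in[1,2)$. The game is turn-based: only the mover's action has any effect.

Table 1: Moves at states of parity $i$. Unlisted rewards are zero. Any other action by the mover leads to the sink with no reward. All rewards are finally divided by 4, to fit Sec. 2.

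| State | Mover and action | Rewards | Next state |
|---|---|---|---|
| Hub | Auditor $i$ stays | None | A uniformly random vertex of $I$ |
| Vertex in layer $j-1$ | Clerk names the input $\sigma$ of an outgoing edge (a *read*) | Keeper $j$: $\hat\sigma$. Auditor $1-i$: $-\hat\sigma^2/2$. | That edge |
| Edge into layer $j$, with output $\tau$ | Keeper $j$ stays (a *write*) | Keeper $j$: $-\gamma^{2r}\hat\tau$. Auditor $i$: $\gamma^{2r}\hat\tau^2/2$. Clerk: 1 if $j=r$. | Its head if $j<r$; hub $1-i$ if $j=r$ |

A *sweep* is the passage from one hub to the next, and takes $L=2r+1$ steps. The read in position $j$ comes $2r$ steps after the previous write in that position. If the two symbols agree, their discounted rewards cancel. The clerk gets her largest possible value, $\bar v=\gamma^{2r}/(4(1-\gamma^L))$, when every sweep is completed.

A keeper will quit if she expects too small a symbol to be read back, and an auditor will quit if she expects too large a square. Together they force the moderator to remember the word that was written. A mistake costs order $1/M^2$, so each keeper can hold one of about $\varepsilon^{-1/2}$ symbols.

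The Strong Exponential Time Hypothesis (SETH) [15] states that there is no $\kappa>0$ such that, for every $k$, $k$-SAT on $n$ variables can be solved in time $O(2^{(1-\kappa)n})$.

**Theorem 3** *Fix $P\ge5$ and $\gamma=1/2$.*

*(a) For all small $\varepsilon$ there is a game of size $O(\varepsilon^{-3/2})$ in which an exact equilibrium gives the clerk $\bar v$, but every controller that is a weak $\varepsilon$-equilibrium and gives her at least $\bar v/2$ has $\Omega(\varepsilon^{-(P-3)/2})$ nodes.*

*(b) For all small $\varepsilon$ there is a game of size $O(\varepsilon^{-3/2})$ in which every weak $\varepsilon$-equilibrium gives the clerk less than $\bar v/2$, but $T^k(\mathbf V_0)(s_{\rm start})$ contains a vector giving her $\bar v$ for the first $\Omega(\varepsilon^{-(P-3)/2})$ values of $k$.*

*(c) Assume SETH, and let $d\ge1$ and $d'\ge0$ satisfy $3d+2d'<P-3$. Given a game and $\varepsilon\le\bar v/2$, no algorithm with running time $O(N^d\varepsilon^{-d'})$ can distinguish these two cases: some exact equilibrium gives a designated player at least $\bar v$, or every weak $\varepsilon$-equilibrium gives her less than $\bar v/2$.*

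Theorem 1 solves the problem in part (c). So, under SETH, among algorithms whose dependence on $N$ is a fixed polynomial, its exponent can be improved by at most an additive constant.

Part (b) bears on the question of linear convergence raised in [1]. Unlike value iteration for MDPs, exact backups obey no error bound tending to zero that depends only on $k$, $\gamma$, $P$ and the range of the rewards.

## 8 CONCLUSION

We have shown that $P/2$, up to an additive constant, is the exponent of $1/\varepsilon$ for three costs of planning with correlated equilibria: the size of the controller, the number of exact backups, and (under SETH) the running time. The additive constant remains to be determined. Our lower bounds also use a fixed discount factor, so they do not say whether the dependence on $1-\gamma$ can be improved.

## A Proofs

Theorem 1 follows from five properties, which we prove in turn.

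**Coarse grid** Squared distances from the points of $G$ determine a convex set to accuracy $O(\eta)$.

**Achievability** Plans that cover one another's promises form an $\varepsilon$-equilibrium.

**Safe cuts** The nodes maintain Eqs. 5–6, and each adopts few plans.

**Quiet watchers** The promise of a quiet watcher is covered.

**Bounded work** Each watcher is tested few times.

The first two properties also give Theorem 2. The last subsection proves Theorem 3. Except in that subsection, "poly" means a polynomial in $N$ and $\log(1/\eta)$ that does not depend on $P$. Note that $P\le N$ and $\log(1/\eta)=O(N+\log(1/\varepsilon))$.

### A.1 Coarse grid

The following lemma is a form of the nearest-point construction of [7, 8].

**Lemma 1** *Let $X\subseteq C$ be nonempty, compact and convex, and let $v\in C$. Put $d=\operatorname{dist}(v,X)$ and $g(y)=|y-v|^2-\operatorname{dist}(y,X)^2$.*

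*(i) The function $g$ is convex.*

*(ii) If $y$ lies in a grid cell with corners $y^j$, there are convex weights $\lambda_j$ with $y=\sum_j\lambda_jy^j$ and $\sum_j\lambda_jg(y^j)\le g(y)+\eta/4$.*

*(iii) If $d>0$, then $g(y^*)\le-2d$ for some $y^*\in\Omega$.*

*(iv) If $\operatorname{dist}(y,X)^2\le|y-v|^2+4\eta$ for all $y\in G$, then $d\le3\eta$.*

PROOF: (i) We have $g(y)=\max_{x\in X}(|y-v|^2-|y-x|^2)$, a maximum of affine functions of $y$.

(ii) Round each coordinate of $y$ independently and without bias to an endpoint of the cell. Let $\lambda_j$ be the probability of obtaining $y^j$. Each coordinate has variance at most $\eta/(4P)$, so $\sum_j\lambda_j|y^j-v|^2\le|y-v|^2+\eta/4$. Since $\operatorname{dist}(\cdot,X)^2$ is convex, $\sum_j\lambda_j\operatorname{dist}(y^j,X)^2\ge\operatorname{dist}(y,X)^2$. Subtract the second inequality from the first.

(iii) Let $x$ be the point of $X$ nearest to $v$, and let $y^*=v+(v-x)/d\in\Omega$. The point of $X$ nearest to $y^*$ is also $x$. So $g(y^*)=1-(1+d)^2\le-2d$.

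(iv) The hypothesis says that $g\ge-4\eta$ on $G$. If $d>0$, apply (ii) at $y^*$ to get $-4\eta\le-2d+\eta/4$. □

### A.2 Achievability

**Lemma 2** *Suppose that all promises of a possibly infinite family of nodes are covered. Then the controller of Sec. 4.2, started from a finite lottery $\mu$ over nodes at one state, is an $\varepsilon$-equilibrium. Its value is within $\varepsilon/2$ of $\sum_e\mu(e)x_e$.*

PROOF: First suppose that the players are shown the current node at every step. Let $U(e)$ be the obedient value vector from node $e$. Let $B_p(e)$ be the supremum of the values that $p$ can get from $e$ while the others obey. Define the finite numbers

$$\Delta_1=\sup_{e,p}|U_p(e)-x_{e,p}|,\qquad \Delta_2=\sup_{e,p}\big(B_p(e)-x_{e,p}\big).$$

Fix $e$, $p$, and a recommendation $\alpha$ of positive probability. Put

$$c(\alpha)=\sum_{a:\,a_p=\alpha}q_p(a,a)\Big/\sum_{a:\,a_p=\alpha}\omega(a).$$

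The mean of $c(\alpha)$ over recommendations is $x_{e,p}$.

Given $(a,b,s')$, the mean of $x_{e'}$ over the next node $e'$ is within $5\eta$ of the promise. So the conditional value of obeying differs from $c(\alpha)$ by at most $\gamma(5\eta+\Delta_1)$. For the same reason, and by Eq. 4, playing any $\alpha'$ and then continuing in any way yields at most $c(\alpha)+\gamma(5\eta+\Delta_2)$.

Averaging over $\alpha$ and taking suprema gives $\Delta_i\le\gamma(5\eta+\Delta_i)$ for $i=1,2$. Hence

$$\Delta_i\le\gamma(5\eta+\Delta_i)\le\frac{5\gamma\eta}{1-\gamma}\le\frac\varepsilon2 .$$

This proves the claim about the value. It also shows that no deviation gains more than $\varepsilon$ given $e$ and $\alpha$.

Now hide the node. A history and a recommendation determine a conditional distribution of the node. The gain from any deviation is the average of its gains at the individual nodes, so it is still at most $\varepsilon$. □

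PROOF OF THEOREM 2: Write $\mathbf V_k=T^k(\mathbf V_0)$. The operator $T$ is monotone, $\mathbf V_1\subseteq\mathbf V_0$, and true plans show that $\mathbf V^*\subseteq T(\mathbf V^*)$. So the sets $\mathbf V_k(s)$ decrease and contain $\mathbf V^*(s)$. They are compact and convex by induction, since the conditions $z_{a,b,s'}\in\omega(a)\mathbf V_k(s')$ define a compact convex set of plans.

The sum $\sum_{s\in S}\sum_{y\in G}\operatorname{dist}(y,\mathbf V_k(s))^2$ is at most $9P|S||G|$, and each of its terms is nondecreasing in $k$. So for some $k\le9P|S||G|/\eta$, no term grows by more than $\eta$ between $k$ and $k+1$. By Lemma 1(iv), every point of $\mathbf V_k(s)$ is then within $3\eta$ of $\mathbf V_{k+1}(s)$.

Make a node for each state $s$ and each point of $\mathbf V_{k+1}(s)$. Give it a plan with that value and with promises in $\mathbf V_k$. All promises are covered, so Lemma 2 applies. Later iterates are subsets of $\mathbf V_{k+1}$. □

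### A.3 Safe cuts

We use Theorem 6.4.1 of [10]. It concerns a polyhedron in $\mathbb R^n$ that is defined by inequalities of bit length at most $\varphi$ and is presented by a separation oracle. The theorem gives a deterministic algorithm which, in time polynomial in $n$ and $\varphi$, finds a point of the polyhedron or correctly declares it empty. The polyhedron need not be full-dimensional.

**Lemma 3** *There is a deterministic procedure that proposes points of $\mathbb Q^n$ and, after each one, waits for a violated inequality of bit length at most $\varphi$. However these inequalities are chosen, its total computation time is polynomial in $n$ and $\varphi$. It stops only if the inequalities received are inconsistent.*

PROOF: Run the cited algorithm. Treat each oracle query, and the output point if there is one, as a proposal. At every moment, the answers so far are correct oracle answers for the polyhedron defined by the inequalities received so far. So the time bound applies, and a declaration of emptiness is correct for that polyhedron.

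The output point cannot be rejected. If it were, the same run would be a legitimate run for the polyhedron with the extra inequality, and its output would be wrong. □

**Lemma 4** *The rules of Sec. 5.2 can be carried out so that Eqs. 5–6 hold whenever a node has adopted a plan. Over the whole algorithm, each node spends time at most $F=\mathrm{poly}/\eta$ on these rules. In particular it adopts at most $F$ plans. Each plan has bit length* poly.

PROOF: *Rounding.* Consider an inequality $u\cdot x\le\beta$ with $\max_i|u_i|\le3$ and $|\beta|\le4P$. Let $\rho=\eta/(6P)$. Round the coordinates of $u$ to multiples of $\rho$ to get $\tilde u$. Round $\beta+P\rho$ up to a multiple of $\rho$ to get $\tilde\beta$. For $x\in C$ we have $|(\tilde u-u)\cdot x|\le P\rho$, so

$$u\cdot x\le\beta\ \Longrightarrow\ \tilde u\cdot x\le\tilde\beta\ \Longrightarrow\ u\cdot x\le\beta+\eta/2. \tag{9}$$

All the halfspaces we construct are rounded in this way. So there is one bound $\varphi=\mathrm{poly}$ on the length of every inequality given to any search.

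*Distance cuts.* Suppose that a proposed plan has value $\hat x$ with $|y-\hat x|^2>\ell_e+4\eta$. Put $u=\hat x-y$ and $\beta=u\cdot\hat x-\eta$. Since

$$|y-x|^2\ge|y-\hat x|^2+2u\cdot(x-\hat x),$$

every $x$ with $|y-x|^2\le\ell_e+2\eta$ satisfies $u\cdot x\le\beta$. By Eq. 9, the rounded inequality holds for all such $x\in C$ and fails at $\hat x$. Substituting Eq. 2 for $x$ gives a distance cut.

*Raising the level.* Suppose that a search stops. Let $\Gamma$ be the polytope of plans that satisfy the promise cuts and value cuts received during this search. By induction, those cuts came from halfspaces satisfying Eq. 5. So $\Gamma$ contains all true plans at $s$, and is nonempty.

The received inequalities are inconsistent, so every plan in $\Gamma$ violates a distance cut. Its value therefore satisfies $|y-x|^2>\ell_e+2\eta$. Find the value $x^\circ$ nearest to $y$ among plans in $\Gamma$. This is a rational convex quadratic program of size poly, and such programs can be solved exactly in polynomial time [16].

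The value $x$ of every plan in $\Gamma$ satisfies $(y-x^\circ)\cdot(x-x^\circ)\le0$. Let the new $H_e$ be the rounding of this halfspace. By Eq. 9 it contains $\mathbf V^*(s)$, and every $x\in H_e\cap C$ satisfies

$$|y-x|^2\ge|y-x^\circ|^2-2(y-x^\circ)\cdot(x-x^\circ)\ge\ell_e+\eta .$$

So Eq. 5 holds at the new level.

*Counting.* Eq. 6 holds by the rule for adopting plans. Since $\mathbf V^*(s)\ne\emptyset$, Eq. 5 forces $\ell_e\le9P$. A node therefore runs at most $1+9P/\eta$ searches, and each takes time poly by Lemma 3. □

### A.4 Quiet watchers

**Lemma 5** *If the watcher of $v$ is quiet and $X=\operatorname{conv}\{x_{e'}:e'\in J\}$, then $\operatorname{dist}(v,X)\le5\eta$.*

PROOF: Take $g$ from Lemma 1 and put $f=g+10\eta$. We first compare $f$ with the slacks of Eq. 7.

By W3, $X\subseteq H_i\cap C$ for each basis record. So Eq. 5 gives $\operatorname{dist}(y_i,X)^2\ge\ell_i$. Since $t_i\ge5\eta$,

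$$f(y_i)\le t_i+5\eta\le2t_i. \tag{10}$$

For a followed node $e'=(s',y)$, Eq. 6 gives $\operatorname{dist}(y,X)^2\le\ell_{e'}+4\eta$. So its current slack, which is defined by W1, is at most $g(y)+9\eta$. Now let $y$ be any point of a cell whose corners $y^j$ are all followed, with current slacks $t^j$. With the weights of Lemma 1(ii),

$$\sum_j\lambda_jt^j\le g(y)+\eta/4+9\eta\le f(y). \tag{11}$$

Suppose that $\operatorname{dist}(v,X)>5\eta$. By Lemma 1(iii), some $y^*\in\Omega$ has $f(y^*)<0$. Choose $\tau^*>0$ so that the expansion $\tau^*(1,y^*)=\sum_ic_iw_i$ has $\max_i|c_i|=4(P+1)$. Put $k_i=\lceil c_i\rceil$ and $\theta_i=k_i-c_i\in[0,1)$. Then $\max_i|k_i|=4(P+1)$ too, and

$$\sum_ik_iw_i=\tau^*(1,y^*)+\sum_i\frac{\theta_i}{t_i}(1,y_i)=\tau\,(1,y).$$

Here $\tau=\tau^*+\sum_i\theta_i/t_i>0$, and $y$ is a convex combination of $y^*$ and the $y_i$. So $k$ satisfies Eq. 8, and the watcher follows all corners $y^j$ of a cell containing $y$. By convexity of $f$ and Eq. 10,

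$$\tau f(y)\le\tau^*f(y^*)+\sum_i\frac{\theta_i}{t_i}f(y_i)\le2(P+1). \tag{12}$$

In terms of the corners' vectors $w^j=(1,y^j)/t^j$, we have

$$\sum_ik_iw_i=\tau\sum_j\lambda_j(1,y^j)=\sum_j(\tau\lambda_jt^j)\,w^j .$$

The coefficients on the right are nonnegative, and by Eqs. 11–12 they sum to at most $2(P+1)$. By W2, each $w^j$ has all its basis coordinates in $(-2,2)$. Therefore $\max_i|k_i|<4(P+1)$, a contradiction. □

### A.5 Bounded work

**Lemma 6** *The algorithm of Fig. 1 halts in time $P^{O(P)}\cdot\mathrm{poly}\cdot|G|/\eta^2$, with every watcher quiet.*

PROOF: Every cut passed to Replace is violated by the current plan of the node concerned, as its search requires. A plan has at most $|A|^2|S|$ promises. So by Lemma 4, at most $|S||G|\cdot F\cdot|A|^2|S|$ watchers are ever created.

Fix a watcher. Its slacks lie in $[5\eta,10P]$. So its first basis has determinant at least $(10P)^{-(P+1)}$ in absolute value. By Hadamard's inequality, no basis has determinant more than $(\sqrt{1+4P}/(5\eta))^{P+1}$ in absolute value. Replacing $w_i$ by a vector multiplies the determinant by that vector's $i$th basis coordinate, so each exchange at least doubles its absolute value. The watcher therefore has $O(P\log(P/\eta))$ bases. Over its whole life it follows $P^{O(P)}\log(1/\eta)$ nodes.

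The watcher is queued when it is created, when its basis changes, and when a node it follows adopts a new plan. Each node adopts at most $F$ plans. So the watcher is queued at most $P^{O(P)}F\log(1/\eta)$ times.

Testing a watcher, recomputing $J$, and updating the nodes' lists of followers all take time $P^{O(P)}\cdot\mathrm{poly}$. The final linear program takes no longer. Bit lengths do not build up, because each basis vector is computed directly from $v$, a grid point and a level. Multiplying these bounds gives the stated time, which also covers the $|S||G|F$ time spent in searches.

Finally, a watcher that fails a test is either discarded or queued again. (After a failure of W3, it follows the node whose plan is replaced.) A watcher that passes all tests stays quiet until a node it follows changes, and then it is queued. So every watcher is quiet when the queue is empty. □

PROOF OF THEOREM 1: Lemma 6 and $|G|\le(81P/\eta)^{P/2}$ give the bounds on time and size. By Lemmas 5 and 6, every promise is covered at the end, so Lemma 2 gives (a).

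For (b), let $v\in\mathbf V^*(s)$, and let $X$ be the convex hull of the values $x_e$ at $s$. For every node $e=(s,y)$, Eqs. 5–6 give

$$\operatorname{dist}(y,X)^2\le\ell_e+4\eta\le|y-v|^2+4\eta .$$

By Lemma 1(iv), $\operatorname{dist}(v,X)\le3\eta\le\varepsilon/2$. □

### A.6 Lower bounds

**Lemma 7** *If a program has a nonempty closed set $D$, then its game has an exact equilibrium that gives the clerk $\bar v$.*

PROOF: The moderator keeps a word $\sigma\in D$, chosen arbitrarily at first, and always tells keepers and auditors to stay. When a sweep begins at $c\in I$, the moderator leads the clerk along the path for $\sigma\to_c\tau$, where $\tau\in D$. The stored word then becomes $\tau$. We call this *honest play*.

Deviations by players other than the mover are ignored. After a deviation by the mover, or a recommendation or transition of probability zero, the policy switches forever to a stationary equilibrium.

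In honest play every write is followed by a read of the same symbol. So a keeper has value zero whenever she moves, and so does an auditor. Quitting also gives zero. The clerk collects a reward at every time when any play could give her one, so she cannot gain either. □

For the converse, assume that

$$\varepsilon\le\frac1{256\cdot16^r\,M^2\,|I|^2}. \tag{13}$$

Let $E_n$ be the event that some symbol written in sweep $n$ is not read back in sweep $n+1$. This happens if a different symbol is read in that position, or if the read never occurs.

**Lemma 8** *In a weak $\varepsilon$-equilibrium, $\Pr(E_n\mid h)\le1/(8|I|^2)$ for every on-path history $h$ that ends at the hub beginning sweep $n$.*

PROOF: We use the rewards of Table 1 before division by 4, so the tolerance is $\delta=4\varepsilon$. Quitting gives zero. So Eq. 1, relaxed by $\delta$ and applied to the recommendation to stay, shows that a keeper or auditor has value at least $-\delta$ at every on-path history where she moves.

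Condition on $h$ and count time from $h$. We use the following notation.

* $U$ is the value at $h$ of the auditor who moves there, and $U''$ is her value at the hub two sweeps later.
* $K_j$ and $K_j'$ are keeper $j$'s values when she moves in sweeps $n$ and $n+1$.
* $X_j$ is the code written in position $j$ of sweep $n$, and $Y_j$ is the code read in that position in sweep $n+1$.

Each of these is zero if the move, write or read in question does not occur. Let $\xi_j\in[1,2)$ be the output code of the edge at which keeper $j$ moves in sweep $n$, or 1 if there is none. Both $\xi_j$ and $K_j$ are determined by the history $h_j$ at time $2j$. By Table 1,

$$U=\sum_j\gamma^{2j+2r}\,\mathbb E\big[(X_j^2-Y_j^2)/2\big]+\gamma^{2L}\,\mathbb E[U''],$$

$$K_j=\gamma^{2r}\,\mathbb E[Y_j-X_j\mid h_j]+\gamma^L\,\mathbb E[K_j'\mid h_j].$$

Either $X_j=\xi_j$ or $X_j=Y_j=0$. In both cases $\xi_j(Y_j-X_j)=X_j(Y_j-X_j)$. Therefore

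$$U+\sum_j\gamma^{2j}\,\mathbb E[\xi_jK_j]=-\Lambda(h)+\gamma^{2L}\,\mathbb E[U'']+\gamma^L\sum_j\gamma^{2j}\,\mathbb E[\xi_jK_j'], \tag{14}$$

where

$$\Lambda(h)=\tfrac12\sum_j\gamma^{2j+2r}\,\mathbb E[(X_j-Y_j)^2]\ge0.$$

Put $\Phi(h)=U^++\sum_j\gamma^{2j}\,\mathbb E[K_j^+]$, where $x^+=\max(x,0)$. Let $\Phi^*<\infty$ be the supremum of $\Phi$ over on-path hub histories of either parity.

Since $\sum_j\gamma^{2j}\le1/3$, the left side of Eq. 14 is at least $\Phi(h)-\delta-2\delta/3$. Conditioning on the later hub histories shows that the last two terms on the right sum to at most $(\gamma^{2L}+2\gamma^L)\Phi^*\le\Phi^*/2$. So

$$\Phi(h)+\Lambda(h)\le2\delta+\Phi^*/2 .$$

Taking the supremum over $h$ gives $\Phi^*\le4\delta$, and hence $\Lambda(h)\le4\delta$.

On $E_n$, some $|X_j-Y_j|$ is at least $1/M$. So $\Lambda(h)\ge\gamma^{4r}\Pr(E_n\mid h)/(2M^2)$. This gives $\Pr(E_n\mid h)\le32\cdot16^rM^2\varepsilon$, and Eq. 13 finishes the proof. □

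Call an on-path hub history *committed* to a word $\sigma$ if, with conditional probability at least $1-1/(2|I|)$, the sweep beginning there is completed with input $\sigma$.

**Lemma 9** *Suppose that a weak $\varepsilon$-equilibrium gives the clerk at least $\bar v/2$. Then the set $D$ of words to which some history is committed is nonempty and closed.*

PROOF: Suppose that sweep $n$ is completed with output $\tau$, and that neither $E_n$ nor $E_{n+1}$ occurs. Then sweep $n+1$ reads all of $\tau$. Since $r\ge2$, it also writes in position 1. That symbol is read back, so sweep $n+1$ is completed.

Now let $h$ be an on-path hub history beginning sweep $n$. Let $B$ be any set of histories at the next hub with $\Pr(B\mid h)\ge1/(2|I|)$. By Lemma 8, applied at $h$ and at the next hub,

$$\Pr(E_n\cup E_{n+1}\mid h,B)\le\frac{2}{8|I|^2}\cdot2|I|=\frac1{2|I|}.$$

So some on-path history in $B$ is committed to the word that has just been written.

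The clerk gets nothing unless the first sweep is completed, and she never gets more than $\bar v$. So the first sweep is completed with probability at least $1/2$. Taking $B$ to be this event shows that $D\neq\emptyset$.

Finally, let $h$ be committed to $\sigma$, and let $c\in I$. Take $B$ to be the event that the sweep starts from $c$ and is completed with input $\sigma$. Then

$$\Pr(B\mid h)\ge\Big(1-\frac1{2|I|}\Big)-\Big(1-\frac1{|I|}\Big)=\frac1{2|I|}.$$

So $\sigma\to_c\tau$ for some $\tau\in D$. □

PROOF OF THEOREM 3: For (a) and (b), take $M=\lfloor(256\cdot16^r\varepsilon)^{-1/2}\rfloor$. Then Eq. 13 holds with $|I|=1$, and $M^r=\Theta(\varepsilon^{-(P-3)/2})$.

The *cyclic counter* is the program that adds one to an $r$-digit number in base $M$, modulo $M^r$. Its vertices record the carry, and its single initial vertex has carry one. Its only nonempty closed set is $\Sigma^r$. The *bounded counter* omits the last-layer edge that produces a carry, and has no nonempty closed set. Both games have $O(M)$ states and $O(M)$ joint actions, so $N=O(M^3)=O(\varepsilon^{-3/2})$.

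(a) Use the cyclic counter. Lemma 7 gives the exact equilibrium. For a controller as in the statement, Lemma 9 shows that every word $\sigma$ has a history committed to it. The future after a history is a mixture of the futures from individual nodes. So from some hub node, the next sweep is completed with input $\sigma$ with probability at least $1/2$. One node can do this for at most two words. There are therefore at least $M^r/2$ nodes.

(b) Use the bounded counter. By Lemma 9, every weak $\varepsilon$-equilibrium gives the clerk less than $\bar v/2$.

Let $s_t$ and $v_t$ be the state and value vector at time $t$ of honest play in the *cyclic* counter, started from the word zero. The first $M^r-1$ sweeps of this play, and so its first $M^r$ steps, are also available in the bounded counter. Fix $k\le M^r$. We show by backward induction on $t\le k$ that $v_t\in T^{k-t}(\mathbf V_0)(s_t)$ in the bounded counter.

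For $t=k$ this says that $v_k\in C$, which is true. For $t<k$, recommend the honest action, and promise $v_{t+1}$ if the mover obeys and the next state is $s_{t+1}$. In all other cases promise a point of $\mathbf V^*(s')$, which lies in every iterate. The resulting value is $v_t$. Eq. 4 holds as in Lemma 7: the actions of non-movers have no effect, $\mathbf V^*(\text{sink})=\{0\}$, and no continuation gives the clerk more than honest play does. This completes the induction. The vector $v_0$ gives the clerk $\bar v$.

(c) Take a $k$-CNF formula with $n$ variables and $m=O(n^k)$ clauses. Split the variables into $r$ blocks of at most $\lceil n/r\rceil$ each, and let $M=2^{\lceil n/r\rceil}$, so that words encode assignments.

Build a program with one initial vertex for each clause. Each vertex records a clause and whether the blocks read so far satisfy it. Each edge copies its input to its output, and an edge into the last layer exists only if the clause has been satisfied. A nonempty closed set exists exactly when the formula is satisfiable.

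Choose $\varepsilon$ to make Eq. 13 an equality, so that $\varepsilon\le\bar v/2$ and $1/\varepsilon=O(M^2m^2)$. By Lemmas 7 and 9, the first case of (c) holds if the formula is satisfiable, and the second holds if it is not.

The game has $O(mM)$ states and $O(M)$ joint actions. Its size, and the time to build it, are at most $M^3\operatorname{poly}(n)$. So an algorithm with running time $O(N^d\varepsilon^{-d'})$ would decide satisfiability in time

$$M^{3d+2d'}\operatorname{poly}(n)=2^{\,n(3d+2d')/r}\operatorname{poly}(n).$$

The ratio $(3d+2d')/r$ is less than one and does not depend on $k$. This contradicts SETH. □
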